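\documentclass[11pt, leqno]{article}
\usepackage{times, amsfonts, amsmath, amssymb, latexsym}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Yn{\mathbf{Y}_n}
\def\Zn{\mathbf{Z}_n}
\def\lam{\lambda}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal calibrations of the scan statistic: a short proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scan tests for a raised mean on an unknown interval of a Gaussian sequence.
Walther and Perry showed that seven calibrations of the scan have a realized exponent of at
most $1+b/\sqrt{\log (n/w)}$ for all signal lengths $w\le n^p$, $p<1$. Their proof rests on
the chaining theory of D\"{u}mbgen and Spokoiny. We give a short, self-contained proof of the
full theorem. The chaining theory is replaced by one explicit tail bound, which comes from
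cutting each interval in two and applying the maximal inequality for nonnegative martingales
to both pieces. The same bound gives a short proof of their other theorem, that an
asymptotically powerful scan remains so when its critical value is raised by a constant, and
it extends that result from $p<\frac{1}{16}$ to all $p<1$.
\end{abstract}

\section{Introduction} \label{introduction}

A basic question in signal detection is whether a noisy sequence has a raised mean somewhere.
In its simplest form the data are
\begin{equation} \label{model}
Y_i\ =\ \mu_n\,\mathbf{1}(i\in I_n)+Z_i,\qquad i=1,\ldots,n,
\end{equation}
with independent standard normal $Z_i$ and an unknown interval $I_n$, and the hypothesis
$\mu_n=0$ is tested against $\mu_n>0$. An interval is a set $I=(j,k]=\{j+1,\ldots,k\}$ with
integers $0\le j<k\le n$. We write
$$
T_I(\Yn):=\frac{\sum_{i\in I}Y_i}{\sqrt{|I|}},\qquad
Scan_n(\Yn):=\max_I T_I(\Yn),\qquad
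\lam(w):=\sqrt{2\log\frac{en}{w}}.
$$
A {\sl calibration} selects a family of intervals, assigns a critical value to each of them,
and rejects if some $T_I(\Yn)$ exceeds its critical value. The benchmark for a signal of
length $w$ is the detection boundary $\sqrt{w}\,\mu_n\approx\lam(w)$, see D\"{u}mbgen and
Spokoiny~(2001) and Chan and Walther~(2013).

Walther and Perry~(2022) measure the distance to this benchmark as follows. Fix a significance
level $\alpha\in(0,1)$; they use 10\%. Let $\mu_{min}(n,w)$ be the smallest $\mu_n$ that is
detected with power 80\% when $I_n$ has length $w$ and a random position. The
{\sl realized exponent} is
\begin{equation} \label{exponent}
e_n(w)\ :=\ \frac{w\,\mu_{min}(n,w)^2}{\lam(w)^2}.
\end{equation}
Their main result, Theorem~\ref{main} below, says that $e_n(w)\le 1+b/\sqrt{\log(n/w)}$
for seven calibrations and all $w\le n^p$.

The difficulty of that theorem lies in the null distribution. Four of the calibrations use a
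sparse set of intervals, and for such sets a union bound suffices, as was shown by
Walther~(2010) and Rivera and Walther~(2013). The other three use of the order $n^2$ intervals.
For these, Walther and Perry appeal to Theorem~2.1 of D\"{u}mbgen and Spokoiny~(2001), which is
derived from the general chaining result in Theorem~6.1 of that paper. For the blocked scan they
also need an estimate extracted from the proofs of those two theorems. More recently, K\"{o}hne
and Mies~(2025) studied thresholds $A\lam(w)$ with a constant $A>1$. This allows for more
general noise, but it does not give the precision $\lam(w)+O(1)$ required here. We know of no
earlier proof for all seven calibrations that avoids the results of D\"{u}mbgen and Spokoiny.

The purpose of this paper is to give such a proof. Apart from the union bound and elementary
facts about the normal distribution, it uses only the inequality of Ville~(1939), which for
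martingales is Doob's maximal inequality: a nonnegative supermartingale $(M_k)$ with $M_0=1$
satisfies
\begin{equation} \label{ville}
\Pr\bigl(\max_k M_k> e^u\bigr)\ \le\ e^{-u},\qquad u\ge 0.
\end{equation}
We keep the outer frame of the argument of Walther and Perry, which is to bound the critical
values and then to look at one interval close to $I_n$. The simplification is in the bound on
the critical values.

Section~\ref{bound} states the tail bound that replaces chaining, along with a first
application. Section~\ref{calibrations} recalls the seven calibrations,
Section~\ref{performance} states the main theorem, and Section~\ref{other} comments on the scope
of the method. Our two theorems carry the same numbers as their counterparts in the July 2021
preprint of Walther and Perry. All proofs are in the Appendix, where
Sections~\ref{proofprop} and~\ref{proofmain} together form the complete proof of the main theorem.

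\section{A finite sample bound and asymptotic power} \label{bound}

Among the intervals with length of the order $m$ there are about $n/m$ disjoint ones, so one
expects the largest $T_I(\Zn)$ at this scale to have a tail of roughly $\frac nm e^{-x^2/2}$.
This heuristic can be made exact at the cost of a factor of order $x^3$. Every such interval
contains a multiple $c$ of $m$. For a fixed amplitude $\theta$, the log likelihood ratio of the
interval is the sum of a part to the left of $c$ and an independent part to the right of $c$,
and (\ref{ville}) controls each part for all endpoints at once. The amplitude that corresponds
to the event $T_I(\Zn)>x$ is $x/\sqrt{|I|}$. It depends on $I$, but since the log likelihood
is flat at its maximum, about $x$ values of $\theta$ serve all lengths between $m$ and $2m$.

\begin{Proposition} \label{tail}
Let $m,c\in\{1,\ldots,n\}$ and $x\ge1$. Then
\begin{align}
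\Pr\Bigl(T_I(\Zn)>x\ \mbox{ for some $I\ni c$ with $m\le|I|<2m$}\Bigr)
  &\ \le\ \tfrac52\,x^3e^{-x^2/2}, \label{local}\\
\Pr\Bigl(\max_{|I|\ge m}T_I(\Zn)>x\Bigr)
  &\ \le\ 5\,\frac nm\,x^3e^{-x^2/2}\ =:\ G_m(x). \label{global}
\end{align}
Moreover,
\begin{equation} \label{G}
G_m\bigl(\lam(m)+1+t\bigr)\ \le\ 5e^{-t\lam(m)}\qquad\mbox{for } t\ge0.
\end{equation}
\end{Proposition}

The ingredients of this argument are classical. Covering a curved boundary by the straight
boundaries of several exponential martingales goes back to Darling and Robbins~(1967) and is now
known as stitching, see Howard et al.~(2021). Maillard~(2019) uses martingale methods to bound
scan statistics in a sequential problem. That the two endpoints of an interval contribute
independent random walks underlies the tail approximations of Hogan and Siegmund~(1986) and
Siegmund~(1988). Walther and Perry also cut intervals at a fixed point, in the proof of their
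Lemma~1. There the two pieces are standardized separately, which loses a constant factor. Adding
their log likelihood ratios instead preserves the exponent $x^2/2$.

A first application concerns the uncalibrated scan. A sequence of tests is
{\sl asymptotically powerful} if both of its error probabilities tend to zero.

\begin{Theorem} \label{shift}
Consider a sequence of alternatives (\ref{model}) with $|I_n|\le n^p$, where $p\in(0,1)$.
If $Scan_n$ with critical values $\kappa_n$ is asymptotically powerful against this sequence,
then so is $Scan_n$ with any critical values $\tilde\kappa_n$ such that
$0\le\tilde\kappa_n-\kappa_n=O(1)$.
\end{Theorem}

Walther and Perry prove this for $p<\frac1{16}$. They use the theorem of D\"{u}mbgen and Spokoiny
through Lemma~1 of Chan and Walther~(2013), as well as limit theorems of Darling and
Erd\H{o}s~(1956) and Kabluchko~(2011). We deduce it from (\ref{local}) and a standard contiguity
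argument.

\section{The seven calibrations} \label{calibrations}

The definitions in this section are those of Walther and Perry~(2022). We assume $n\ge16$, so
that there is at least one block below. All quantiles refer to the null distribution.

\subsection{Two penalized scans}

The calibrations named after D\"{u}mbgen and Spokoiny~(2001) and Sharpnack and
Arias-Castro~(2016) compare
\begin{align*}
DS_n(\Yn)&:=\max_I\Bigl(T_I(\Yn)-\lam(|I|)\Bigr),\\
SAC_n(\Yn)&:=\max_I\Bigl(T_I(\Yn)-\sqrt{\lam(|I|)^2+4\log(1+\log|I|)}\Bigr)
\end{align*}
with their respective $(1-\alpha)$-quantiles. Thus the critical value of an interval is its
penalty plus this quantile. The maximum may run over all intervals, or it may stop at a length of
about $n/4$ as the blocks below do. Our proof covers both conventions.

\subsection{The blocked scan}

Put $s_n:=\lceil\log_2\log n\rceil$, $B_{max}:=\lfloor\log_2\frac n4\rfloor-s_n+1$ and
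$H:=\sum_{B=1}^{B_{max}}\frac1B$. Block~1 consists of the intervals with $1\le|I|<2^{s_n}$, and
block $B=2,\ldots,B_{max}$ of those with $2^{B-2+s_n}\le|I|<2^{B-1+s_n}$. The blocks cover all
lengths up to $n/8$. In $BlockedScan_n$, the critical value of the intervals in block $B$ is the
$(1-\tilde\alpha/B)$-quantile of the maximum of $T_I(\Zn)$ over that block, where $\tilde\alpha$
is chosen to make the overall size equal to $\alpha$.

\subsection{The approximating set and the Bonferroni scan}

For $\ell\ge0$ let $d_\ell:=\lceil 2^\ell/\lam(2^\ell)\rceil$ and
$$
\mathcal{J}_\ell\ :=\ \bigl\{(j,k]:\ j,k\mbox{ are multiples of }d_\ell,\ \
2^\ell\le k-j<2^{\ell+1}\bigr\}.
$$
The approximating set is the union of the $\mathcal{J}_\ell$ with $2^{\ell}\le n/8$. It inherits
the division into blocks. Restricting the three calibrations above to this set, and recomputing
their quantiles, gives $DS_n^{app}$, $SAC_n^{app}$ and $BlockedScan_n^{app}$. The
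{\sl Bonferroni scan} also uses the approximating set. If block $B$ of that set has $N_B$ members,
then their critical value is the $\bigl(1-\frac{\alpha}{N_BBH}\bigr)$-quantile of $N(0,1)$.

\section{Performance of the calibrations} \label{performance}

\begin{Theorem}[Walther and Perry] \label{main}
Let $p\in(0,1)$. There is a constant $b$, depending only on $p$ and on the fixed level $\alpha$,
such that
$$
e_n(w)\ \le\ 1+\frac{b}{\sqrt{\log\frac nw}}\qquad\mbox{for all lengths }1\le w\le n^p
$$
holds for $DS_n$, $DS_n^{app}$, $SAC_n$, $SAC_n^{app}$, $BlockedScan_n$, $BlockedScan_n^{app}$
and the Bonferroni scan.
\end{Theorem}

With Proposition~\ref{tail} the seven calibrations fall into two groups. For the four penalized
scans we add up (\ref{global}) over the dyadic scales, just as Rivera and Walther~(2013,
Proposition~1) add up the union bound for a sparse set. This yields
\begin{equation} \label{DS}
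\Pr\bigl(DS_n(\Zn)>2+t\bigr)\ \le\ \frac{10}{t^2}\qquad\mbox{for all $n$ and all $t>0$},
\end{equation}
and hence the statement $DS_n(\Zn)=O_p(1)$ that was previously taken from D\"{u}mbgen and
Spokoiny~(2001). For the three calibrations that use blocks, a single computation suffices,
because $G_m$ also dominates the Bonferroni bound of a block. The first block needs no separate
treatment.

\section{Other settings} \label{other}

The proof of Proposition~\ref{tail} uses normality only to produce the martingales in
(\ref{ville}). Therefore the proposition and (\ref{DS}) hold, with the same constants, for
independent $Z_i$ that satisfy $\Ex e^{\theta Z_i}\le e^{\theta^2/2}$ for $\theta>0$. On the
other hand, the proof depends on the local statistics being unweighted sums over intervals of a
line. It does not replace the theory of D\"{u}mbgen and Spokoiny for general kernels or for
multivariate scanning windows.

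\newpage
\appendix
\noindent{\LARGE\bf Appendix}

\section{Proof of Proposition~\ref{tail}} \label{proofprop}

For $\theta>0$ put $L_\theta(I):=\sum_{i\in I}(\theta Z_i-\theta^2/2)$, with empty sums equal to
zero. The variables
$$
U:=\max_{0\le j\le c}L_\theta\bigl((j,c]\bigr),\qquad
V:=\max_{c\le k\le n}L_\theta\bigl((c,k]\bigr)
$$
are independent. Read outwards from $c$ in either direction, $\exp(L_\theta)$ is a martingale that
starts at~1. So by (\ref{ville}) each of $U$ and $V$ is stochastically smaller than a standard
exponential variable. Comparing $U+V$ with the sum of two independent exponentials gives
\begin{equation} \label{gamma}
\Pr\Bigl(\max_{I\ni c}L_\theta(I)>u\Bigr)\ \le\ \Pr(U+V>u)\ \le\ (1+u)e^{-u},\qquad u\ge0.
\end{equation}
Now suppose that $m\le|I|<2m$ and $T_I(\Zn)>x$. Round $x/\sqrt{|I|}$ down to a number
$\theta=i/\sqrt{2m}$ with $i$ an integer. Then $1\le i\le\sqrt2\,x$ and
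$0\le x-\theta\sqrt{|I|}\le1$, hence
$$
L_\theta(I)\ >\ \theta\sqrt{|I|}\,x-\frac{\theta^2|I|}{2}
\ =\ \frac{x^2-\bigl(x-\theta\sqrt{|I|}\bigr)^2}{2}\ \ge\ \frac{x^2-1}{2}.
$$
By (\ref{gamma}) and a union bound over $i$, the probability in (\ref{local}) is at most
$$
\sqrt2\,x\cdot\frac{1+x^2}{2}\,e^{(1-x^2)/2}\ \le\ \sqrt{2e}\,x^3e^{-x^2/2}
\ \le\ \tfrac52\,x^3e^{-x^2/2}.
$$

Every interval of length at least $m$ contains one of the at most $n/m$ multiples of $m$ in
$\{1,\ldots,n\}$. So the lengths in $[m,2m)$ contribute at most $\frac12G_m(x)$ to the probability
in (\ref{global}). Adding this bound for $m,2m,4m,\ldots$ proves (\ref{global}).

Finally, $x^3e^{-x}\le(3/e)^3<\sqrt e$ gives $G_m(x)\le5\frac{en}{m}e^{-(x-1)^2/2}$. This implies
(\ref{G}), since $\frac{en}{m}=e^{\lam(m)^2/2}$. $\Box$

\section{Proof of Theorem~\ref{shift}}

Let $\kappa_n\le\tilde\kappa_n\le\kappa_n+K$ with $K>0$. Raising the critical value cannot increase
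the type I error, so it is enough to show $\Pr(Scan_n(\Yn)>\kappa_n+K)\to1$.

Choose $r,\gamma\in(0,1)$ with $p<r<\gamma^2$. We have $Scan_n(\Zn)\ge\max_iZ_i$ and
$\max_iZ_i/\sqrt{2\log n}\to1$ in probability. As the type I error vanishes, it follows that
$\gamma\kappa_n\ge\sqrt{2r\log n}$ eventually. Adding (\ref{local}) with $x=\sqrt{2r\log n}$ over
all $c\in I_n$ and all powers of two $m\le n$ gives
\begin{equation} \label{near}
\Pr\Bigl(\max_{I:\,I\cap I_n\ne\emptyset}T_I(\Zn)>\gamma\kappa_n\Bigr)
\ =\ O\bigl(n^{p-r}(\log n)^{5/2}\bigr)\ \to\ 0.
\end{equation}

Write $\Yn=\Zn+a_n\mathbf{u}$, where $a_n:=\sqrt{|I_n|}\,\mu_n$ and $\mathbf{u}$ is the unit vector
$\mathbf{1}_{I_n}/\sqrt{|I_n|}$. Along the $n$ with $a_n>2\kappa_n$ the claim follows from
$T_{I_n}(\Yn)\sim N(a_n,1)$ and $\kappa_n\to\infty$. So we may assume $a_n\le2\kappa_n$.
Put $h:=2K/(1-\gamma)$ and weaken the signal to $\Yn':=\Yn-h\mathbf{u}$. The likelihood ratio of
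$\Yn'$ with respect to $\Yn$ has second moment $e^{h^2}$, so by the Cauchy--Schwarz inequality
$$
\Pr\bigl(Scan_n(\Yn')\le\kappa_n\bigr)\ \le\
e^{h^2/2}\,\Pr\bigl(Scan_n(\Yn)\le\kappa_n\bigr)^{1/2}\ \to\ 0.
$$
Hence with probability tending to one, $Scan_n(\Zn)\le\kappa_n$, the event in (\ref{near}) fails,
and some $I$ satisfies
$$
T_I(\Yn')\ =\ T_I(\Zn)+(a_n-h)\,T_I(\mathbf{u})\ >\ \kappa_n.
$$
This $I$ must meet $I_n$, so $T_I(\Zn)\le\gamma\kappa_n$. As $T_I(\mathbf{u})\ge0$ and
$a_n-h\le2\kappa_n$, we get $T_I(\mathbf{u})>(1-\gamma)/2$. Therefore
$T_I(\Yn)=T_I(\Yn')+h\,T_I(\mathbf{u})>\kappa_n+K$. $\Box$

\section{Proof of Theorem~\ref{main}} \label{proofmain}

The constants in $O(\cdot)$ depend only on $p$ and $\alpha$. For $1\le v\le n$ and $r\ge1$,
\begin{equation} \label{root}
\lam(v/r)\ =\ \sqrt{\lam(v)^2+2\log r}\ \le\ \lam(v)+\frac{\log r}{\lam(v)}.
\end{equation}
In particular $\lam(v/2)\le\lam(v)+1$. We first show that in each of the seven calibrations
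\begin{equation} \label{crit}
\mbox{an interval of length $v\le2n^p$ has a critical value of at most $\lam(v)+O(1)$.}
\end{equation}
For such $v$ we have $\lam(v)^2\ge2(1-p)\log n$, and thus $(\log\log n)/\lam(v)=O(1)$.

\medskip\noindent{\sl The four penalized scans.}
If $m\le|I|<2m$, then $\lam(|I|)+2\ge\lam(m)+1$. Moreover, the $i$th largest power of two $m\le n$
has $\lam(m)^2\ge2+2(i-1)\log2\ge i$. Adding (\ref{global}) over these $m$ and using (\ref{G}) gives
$$
\Pr\bigl(DS_n(\Zn)>2+t\bigr)\ \le\ 5\sum_{i\ge1}e^{-t\sqrt i}
\ \le\ 5\int_0^\infty e^{-t\sqrt y}\,dy\ =\ \frac{10}{t^2},
$$
which is (\ref{DS}). Removing intervals or enlarging the penalty can only decrease the statistic,
so all four quantiles are at most $2+\sqrt{10/\alpha}$. By (\ref{root}) with $r=(1+\log v)^2$,
both penalties are at most $\lam(v)+O(1)$. This proves (\ref{crit}) for these calibrations.

\medskip\noindent{\sl The two blocked scans and the Bonferroni scan.}
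The union bound gives $\alpha\le\tilde\alpha H$, and $B,H\le\log_2n$. Hence
$$
\frac{\tilde\alpha}{B}\ \ge\ \frac{\alpha}{BH}\ \ge\ \frac{\alpha}{(\log_2n)^2}\ =:\ \beta.
$$
Let $B$ be the block that contains the length $v$, and let the power of two $m$ be the lower end
of its range of lengths, so that $m\le v<2m\log n$. By (\ref{G}),
$$
x:=\lam(m)+1+\frac{\log(5/\beta)}{\lam(m)}\qquad\mbox{satisfies}\qquad G_m(x)\le\beta.
$$
By (\ref{global}), the critical value of block $B$ in either blocked scan is therefore at most $x$.
For the Bonferroni scan we use the first part of the following lemma, a variant of the count and of
Proposition~1 in Walther and Perry~(2022). Its proof is given at the end.

\begin{Lemma} \label{grid}
Let $m=2^\ell\le n/8$. Then $\#\mathcal{J}_\ell\le2\frac nm\lam(m)^2$, and for every interval $I$
with $m\le|I|<2m$ there is a $J\in\mathcal{J}_\ell$ with
$$
\frac{|I\cap J|}{\sqrt{|I||J|}}\ \ge\ 1-\frac{3}{\lam(|I|)}.
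$$
\end{Lemma}

Adding the count over the scales $m,2m,\ldots$ of the block gives
$N_B\le4\frac nm\lam(m)^2\le5\frac nm x^3$. So $N_B\,\Pr(N(0,1)>x)\le G_m(x)\le\beta$, and the
Bonferroni critical value is at most $x$ as well. Now (\ref{crit}) follows, because by (\ref{root})
$$
x\ \le\ \lam(v)+1+\frac{\log(2\log n)+\log(5/\beta)}{\lam(v)}\ =\ \lam(v)+O(1).
$$

\medskip\noindent{\sl Power.}
Let $n$ be so large that $\lam(n^p)\ge6$, which implies $n^p\le n/8$. Let $I_n$ be any interval of
length $w\le n^p$ and write $\lam:=\lam(w)\ge6$. Lemma~\ref{grid}, applied to $I_n$, gives an interval
$J$ in the approximating set, so $J$ is used by all seven calibrations. Since $w/2<|J|<2w$,
(\ref{root}) and (\ref{crit}) show that its critical value is at most $\lam+C$ for a constant
$C=C(p,\alpha)>0$. The statistic $T_J(\Yn)$ is normal with variance 1 and mean at least
$(1-3/\lam)\sqrt w\,\mu_n$. Hence the power is at least $\Phi(1)>80\%$ as soon as
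$(1-3/\lam)\sqrt w\,\mu_n\ge\lam+C+1$. This holds for every position of $I_n$, so by (\ref{exponent})
$$
e_n(w)\ \le\ \Bigl(\frac{\lam+C+1}{\lam-3}\Bigr)^2\ =\ 1+O\Bigl(\frac1\lam\Bigr)
\ \le\ 1+\frac{b}{\sqrt{\log\frac nw}}.
$$
Only finitely many pairs $(n,w)$ are left. For each of them $e_n(w)$ is finite, since every
calibration uses the intervals of length one with a finite critical value. Enlarging $b$ covers
these pairs.

\medskip\noindent{\sl Proof of Lemma~\ref{grid}.}
Write $d:=d_\ell$, so that $m/\lam(m)\le d\le m$. An interval in $\mathcal{J}_\ell$ has at most $n/d$
possible left endpoints and at most $2m/d$ possible lengths. This gives the count.

Now let $I=(j,j+w]$ and $g:=d-1$, so that $g\le m/\lam(m)\le w/\lam(w)$. Choose $d$ consecutive
integers in $[m,2m)$ that include $w$, and let $v$ be the multiple of $d$ among them. Then
$|v-w|\le g$. Let $j'$ be the largest multiple of $d$ not exceeding $\min(j,n-v)$. The interval
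$J:=(j',j'+v]$ belongs to $\mathcal{J}_\ell$, and its endpoints satisfy $j'\le j$ and
$j'+v\ge\min(j+v,n)-g\ge j+w-2g$. Therefore
$$
\frac{|I\cap J|}{\sqrt{|I||J|}}\ \ge\ \frac{w-2g}{w+g}\ \ge\ 1-\frac{3g}{w}
\ \ge\ 1-\frac{3}{\lam(w)}.\qquad\Box
$$

\subsection*{References}

\begin{description}
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood
ratio. {\sl Statistica Sinica} {\bf 23}, 409--428.
\item[] Darling, D.A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized
sums of independent random variables. {\sl Duke Math. J.} {\bf 23}, 143--155.
\item[] Darling, D.A. and Robbins, H. (1967). Iterated logarithm inequalities.
{\sl Proc. Nat. Acad. Sci. USA} {\bf 57}, 1188--1192.
\item[] D\"{u}mbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses.
{\sl Ann. Statist.} {\bf 29}, 124--152.
\item[] Hogan, M.L. and Siegmund, D. (1986). Large deviations for the maxima of some random
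fields. {\sl Adv. Appl. Math.} {\bf 7}, 2--22.
\item[] Howard, S.R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform,
nonparametric, nonasymptotic confidence sequences. {\sl Ann. Statist.} {\bf 49}, 1055--1080.
\item[] Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise.
{\sl Stochastic Process. Appl.} {\bf 121}, 515--533.
\item[] K\"{o}hne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of
multiscale scan statistics. arXiv:2506.05112.
\item[] Maillard, O.-A. (2019). Sequential change-point detection: Laplace concentration of scan
statistics and non-asymptotic delay bounds. {\sl Proc. Mach. Learn. Res.} {\bf 98}, 610--632.
\item[] Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a
Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Stat.}
{\bf 40}, 752--769.
\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and
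fast alternatives. {\sl Electron. J. Statist.} {\bf 10}, 2641--2684.
\item[] Siegmund, D. (1988). Approximate tail probabilities for the maxima of some random fields.
{\sl Ann. Probab.} {\bf 16}, 487--501.
\item[] Ville, J. (1939). {\sl \'{E}tude critique de la notion de collectif.} Gauthier-Villars,
Paris.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics.
{\sl Ann. Statist.} {\bf 38}, 1010--1033.
\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample
performance versus asymptotics. {\sl J. R. Stat. Soc. Ser. B} {\bf 84}, 1608--1639.
Statements and proofs are cited from the July 2021 version of arXiv:2008.06136.
\end{description}

\end{document}
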